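# ON THE LOG-CONCAVE DENSITIES THAT ARE HARDEST FOR THE KERNEL ESTIMATE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask which log-concave density on $\mathbb R^d$ is asymptotically hardest for the kernel estimate in $L_1$, when the smoothing factor and the (even, bounded, compactly supported) kernel are tuned to the density. For nonnegative kernels it is the product of $d$ exponential densities, uniquely up to affine maps, and the worst expected error is asymptotic to $(2^d(d+2)!/(\pi n))^{1/(d+2)}$. For signed kernels that do not vary with $n$, the difficulty is measured by an affine surface area. When $d\ge2$, this reverses the ranking: among uniform densities on centrally symmetric convex bodies, ellipsoids are the easiest for nonnegative kernels and the hardest for signed ones.

MATHEMATICS SUBJECT CLASSIFICATIONS: Primary: 62G07. Secondary: 62G20, 52A40.

## 1. Introduction.

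Given independent observations $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^d$, the kernel estimate and its $L_1$ error are

$$f_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad J_{nh}=\int|f_{nh}-f|,$$

where $K_h(x)=h^{-d}K(x/h)$. Throughout, a *kernel* is an even bounded function with compact support and integral one. We write $\mathcal K$ for the class of kernels and $\mathcal K_+$ for the nonnegative ones.

On the line, Devroye and Wand (1993) showed under mild conditions that the limit of $n^{2/5}\inf_h\mathbf EJ_{nh}$ is a constant depending on $K\in\mathcal K_+$ times a functional $Q(f)$. They then searched for the density with the smallest $Q(f)$. Most of their candidates are log-concave, and we ask about the other end of that class: *which log-concave density is the hardest?* The functional $Q$ cannot tell us, as it is infinite for every density with a jump. We need a measure of difficulty that ranks these densities.

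That jumps slow the estimate down is well known. On the line, $L_1$ bounds of order $n^{-1/3}$ go back to Devroye and Györfi (1985) and Devroye (1987); see also Bertin, El Kolei and Klutchnikoff (2019). The univariate $L_2$ theory is due to van Eeden (1985) and Cline and Hart (1991). The multivariate $L_1$ asymptotics of Holmström and Klemelä (1992) concern smooth densities. We obtain the exact $L_1$ constant for densities with jumps in every dimension, minimize it over $\mathcal K_+$ and over $\mathcal K$, and identify extremal densities. We know of no earlier solution of these problems.

## 2. Main results.

Let $\mathcal D$ be the class of densities with $\int\sqrt f<\infty$ that are special functions of bounded variation (Ambrosio, Fusco and Pallara, 2000). The distributional gradient of such an $f$ is a finite measure

$$Df=\nabla f\,dx+[f]\,\nu\,d\mathcal H|_\Gamma .$$

Here $\mathcal H$ is $(d-1)$-dimensional Hausdorff measure, $\Gamma$ is the countably rectifiable jump set, $[f]\ge0$ is the height of the jump, and $\nu$ is a unit normal.

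We take log-concave densities upper semicontinuous and write $C$ for their closed support. They all belong to $\mathcal D$, with $\Gamma=\partial C$, $[f]=f$, and $\nu$ the inner normal (Rotem, 2022, Propositions 1.6 and 2.5).

The directions of the jumps are recorded by an even measure $\sigma$ on the unit sphere $\mathbb S$:

$$\int g\,d\sigma=\int_\Gamma[f]\,\frac{g(\nu)+g(-\nu)}2\,d\mathcal H .$$

For $u\in\mathbb S$, let $K^u(t)$ be the integral of $K$ over the hyperplane $\langle z,u\rangle=t$. This is a kernel on the line. Define

$$W(k)=2\int_0^\infty\Big|\int_t^\infty k\Big|\,dt,\qquad \alpha^2=\int K^2,\qquad \beta=\int W(K^u)\,d\sigma(u),\qquad V=\Big(\int\sqrt f\Big)^2 .$$

THEOREM 1. *For $f\in\mathcal D$ and $K\in\mathcal K$,*

$$n\Big(\inf_{h>0}\mathbf EJ_{nh}\Big)^{d+2}\to R(f,K)\stackrel{\rm def}=\frac{(d+2)^{d+2}}{2\pi d^d}\,V\alpha^2\beta^d .$$

When it is positive, $R(f,K)$ is proportional to the sample size needed for a given small error. For $d\ge2$ it does not split into a factor for $K$ and a factor for $f$, so the best kernel depends on the density. To describe it, put

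$$\|z\|_f=\int|\langle z,u\rangle|\,d\sigma(u),\qquad \Pi=\{z:\|z\|_f\le1\},\qquad \Omega=\int_{\mathbb S}s(u)^{d/(d+1)}\,du .$$

Here $du$ is surface measure (counting measure if $d=1$), and $s$ is the density of the absolutely continuous part of $\sigma$. Our two measures of difficulty are

$$P(f)=\frac V{\operatorname{vol}\Pi},\qquad S(f)=V\,\Omega^{d+1},$$

with $P(f)=0$ if $\Pi$ is unbounded. Finally, with $\hat k(t)=\int e^{itx}k(x)\,dx$, let

$$I(k)=\int_0^\infty\hat k(t)^2t^{d-1}dt,\qquad \kappa_d=\inf_kW(k)^dI(k),$$

the infimum being over kernels on the line. Lemma 2 shows that $0<\kappa_d<\infty$.

THEOREM 2. *For $f\in\mathcal D$,*

$$\inf_{K\in\mathcal K_+}R(f,K)=\frac{(d+1)(d+2)}\pi\,P(f),\qquad \inf_{K\in\mathcal K}R(f,K)=\frac{(d+2)^{d+2}\kappa_d}{(2\pi)^{d+1}d^d}\,S(f).$$

*If $\Pi$ is bounded, the first infimum is attained by the kernel proportional to $(1-\|z\|_f)_+$.*

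A linear map of the data can be absorbed into the kernel, so $P$ and $S$ are affine invariants. Let $f_e(x)=e^{-x_1-\dots-x_d}$ on $[0,\infty)^d$, and let $\omega_d$ be the volume of the unit ball.

THEOREM 3. *If $f$ is log-concave, then $P(f)\le2^dd!$. Equality holds if and only if $f$ is an affine image of $f_e$.*

THEOREM 4. *If $f$ is log-concave and centrally symmetric, then $S(f)\le d^{d+1}\omega_d^2$. Equality holds if and only if $f$ is uniform on an ellipsoid.*

For nonnegative kernels, both the density and the kernel may vary with $n$. Write $r_n(f)=\inf_{K\in\mathcal K_+}\inf_h\mathbf EJ_{nh}$.

THEOREM 5. *For fixed $d$, as $n\to\infty$,*

$$\sup_{f\text{ log-concave}}r_n(f)\ \sim\ r_n(f_e)\ \sim\ \tau_n\stackrel{\rm def}=\left(\frac{2^d(d+2)!}{\pi n}\right)^{1/(d+2)}.$$

*For all $n$ and $d$, the supremum is at most $6\,(2^dd!/n)^{1/(d+2)}$.*

REMARK 1. WHAT IS BORROWED FROM GEOMETRY. For the uniform density on a convex body, $\Pi$ is a dilate of the polar projection body. If the body is also centrally symmetric, $\Omega$ is a multiple of its affine surface area, and Theorem 4 becomes the classical affine isoperimetric inequality. Our proof adapts the usual derivation of that inequality from the Blaschke–Santaló inequality.

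Theorem 3 uses the covariogram method of Gardner and Zhang (1998), which Alonso-Gutiérrez, Bernués and González Merino (2018) extended to log-concave functions. The closest work is by Haddad and Ludwig (2022). The inequality in Theorem 3 is an endpoint form of their reverse inequalities, applied to $\sqrt f$, and they note that exponentials on simplicial cones give equality in theirs. We include a direct proof, which also shows that there are no other extremal densities.

REMARK 2. SCOPE. As in Devroye and Wand (1993), tuning is done with knowledge of $f$. We prove no lower bound for signed kernels that vary with $n$. We also do not know the maximum of $S$ without central symmetry; Section 4 shows that it is larger in the plane.

## 3. Two measures of difficulty.

This section proves Theorem 2. The first lemma is a version of Lutwak's (1991) variational formula for affine surface area.

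LEMMA 1. *For every positive Borel function $\rho$ on $\mathbb S$ for which the integrals are finite,*

$$\Omega^{d+1}\le\Big(\int\rho\,d\sigma\Big)^d\int\rho^{-d}\,du .$$

*The infimum of the right side over smooth, even, positive $\rho$ is $\Omega^{d+1}$.*

PROOF. For the inequality, apply Hölder's inequality to $(s\rho)^{d/(d+1)}\rho^{-d/(d+1)}$.

For the converse, let $E$ be a symmetric null set carrying the singular part of $\sigma$. Put $\rho=\delta$ on $E$ and $\rho=\max(\delta,(s+\delta)^{-1/(d+1)})$ elsewhere. Then

$$\int\rho\,d\sigma\le\Omega+\delta\sigma(\mathbb S),\qquad\int\rho^{-d}du\le\int(s+\delta)^{d/(d+1)}du .$$

This $\rho$ is bounded away from $0$ and $\infty$. Approximate it in $L_1(\sigma+du)$ by smooth even functions with the same bounds, and let $\delta\downarrow0$. □

LEMMA 2. *We have $0<\kappa_d<\infty$. For each $\delta>0$ there is an even real function $k$ with $W(k)^dI(k)\le\kappa_d+\delta$ such that $\hat k$ is smooth, compactly supported, and equal to one near the origin.*

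PROOF. Let $\ell_k(t)=\operatorname{sign}(t)\int_{|t|}^\infty k$. This is the integrable primitive of $\delta_0-k$, where $\delta_0$ is the unit mass at zero, and $W(k)=\int|\ell_k|$. Hence $|1-\hat k(t)|\le|t|W(k)$, which gives

$$W(k)^dI(k)\ge\int_0^1(1-t)^2t^{d-1}dt>0 .$$

Any smooth kernel shows that $\kappa_d<\infty$.

Now take a nearly optimal kernel $k$. Choose an even $\varphi$ such that $\hat\varphi$ is smooth, compactly supported, and equal to one near zero. Put

$$k^{(a)}=(k+\varphi_{1/a}-k*\varphi_{1/a})*\varphi_a .$$

Its Fourier transform has the required form. As $a\downarrow0$, $I(k^{(a)})\to I(k)$ by dominated convergence. Also,

$$\ell_{k^{(a)}}=\ell_{\varphi_a}+(\ell_k-\ell_k*\varphi_{1/a})*\varphi_a\to\ell_k\quad\text{in }L_1,$$

because $\int|\ell_{\varphi_a}|=aW(\varphi)$, and $\int\ell_k=0$ implies $\ell_k*\varphi_{1/a}\to0$ in $L_1$. □

PROOF OF THEOREM 2. We must minimize $\alpha^2\beta^d$, which does not change when $K$ is rescaled.

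*Part 1: nonnegative kernels.* Here $W(K^u)=\int|\langle z,u\rangle|K(z)\,dz$, so $\beta=\int\|z\|_fK(z)\,dz$. Suppose that $\Pi$ is bounded, and let $g=(1-\|\cdot\|_f)_+$. Then

$$\int g=\frac{\operatorname{vol}\Pi}{d+1},\qquad\int g^2=\frac{2\operatorname{vol}\Pi}{(d+1)(d+2)} .\tag{1}$$

We argue as for Epanechnikov's kernel. Rescale $K$ so that $\beta=d/(d+2)$. Then

$$\frac2{d+2}=\int(1-\|z\|_f)K(z)\,dz\le\int gK\le\alpha\Big(\int g^2\Big)^{1/2},$$

with equality for $K=g/\int g$. Thus the minimum of $\alpha^2\beta^d$ is

$$\frac{2(d+1)d^d}{(d+2)^{d+1}\operatorname{vol}\Pi},$$

as required. If $\Pi$ is unbounded, use the kernel built from the norm $\|z\|_f+\delta|z|$. As $\delta\downarrow0$, its $\alpha^2\beta^d$ tends to zero.

*Part 2: all kernels.* The Fourier transform of $K^u$ is $t\mapsto\hat K(tu)$. Plancherel's identity in polar coordinates therefore gives

$$\alpha^2=(2\pi)^{-d}\int I(K^u)\,du\ge(2\pi)^{-d}\kappa_d\int W(K^u)^{-d}\,du .$$

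By Lemma 1 with $\rho(u)=W(K^u)$, we get $\alpha^2\beta^d\ge(2\pi)^{-d}\kappa_d\Omega^{d+1}$.

To approach this bound, we give each direction its own smoothing factor. Take $k$ from Lemma 2 and a smooth, even, positive $\rho$, and define

$$\hat K(tu)=\hat k(t\rho(u)),\qquad t\ge0,\ u\in\mathbb S .$$

This function equals one near the origin, and is smooth and compactly supported. So $K$ is a real even Schwartz function with integral one, and $K^u=k_{\rho(u)}$. Consequently,

$$\alpha^2\beta^d=(2\pi)^{-d}\,W(k)^dI(k)\Big(\int\rho\,d\sigma\Big)^d\int\rho^{-d}du .$$

By Lemmas 1 and 2, this can be brought arbitrarily close to the lower bound.

Finally, restrict $K$ to a large ball and renormalize, obtaining $\tilde K\in\mathcal K$. The changes in $\alpha$ and $\beta$ are arbitrarily small, since $|W(K^u)-W(\tilde K^u)|\le\int|z|\,|K-\tilde K|$. □

REMARK 3. RELATED CONSTRUCTIONS. Kernels defined by rescaling the Fourier transform along rays are used in numerical schemes for anisotropic curvature flow (Bonnetier, Bretin and Chambolle, 2012). In that setting, Elsey and Esedoğlu (2018) showed that nonnegativity restricts the anisotropies a kernel can produce. A quadratic relative of $\beta$ appears in Spodarev (2024).

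## 4. Hunting for the worst density.

We use four classical results.

- PRÉKOPA (1973). Marginals of log-concave functions are log-concave.
- DUBUC (1977). Let $g_0,g_{1/2},g_1\ge0$ be integrable, with $g_{1/2}(\frac{x+y}2)^2\ge g_0(x)g_1(y)$ for all $x,y$. If $(\int g_{1/2})^2=\int g_0\int g_1>0$, then $g_1$ is almost everywhere a multiple of a translate of $g_0$.
- YUDIN (see Aliprantis and Tourky, 2007, Chapter 3). If the order defined by a closed pointed convex cone makes $\mathbb R^d$ a lattice, then the cone is an invertible linear image of $[0,\infty)^d$.
- BLASCHKE–SANTALÓ (see Schneider, 2014, Chapter 10). A convex body $C=-C$ and its polar satisfy $\operatorname{vol}C\operatorname{vol}C^\circ\le\omega_d^2$, with equality only for ellipsoids.

PROOF OF THEOREM 3. *Part 1: the inequality.* Consider the Hellinger affinity between $f$ and its translates,

$$F(z)=\int\sqrt{f(x)f(x-z)}\,dx .$$

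It is continuous and log-concave, with $F(0)=1$ and $\int F=V$. Moreover,

$$2(1-F(tz))=\int\big(\sqrt{f(x)}-\sqrt{f(x-tz)}\big)^2dx .$$

Integrate first along a line parallel to $z$ that meets the interior of $C$. The density is continuous on the closed chord. So, as $t\downarrow0$, each finite endpoint $y$ of the chord contributes $t|z|(f(y)+o(1))$. Fatou's lemma and the area formula give

$$\liminf_{t\downarrow0}\frac{2(1-F(tz))}t\ge\int_{\partial C}f\,|\langle z,\nu\rangle|\,d\mathcal H=\|z\|_f .$$

For $0<t<1$, log-concavity yields $-\log F(z)\ge-t^{-1}\log F(tz)\ge(1-F(tz))/t$. Hence $F(z)\le e^{-\|z\|_f/2}$, and

$$V\le\int e^{-\|z\|_f/2}\,dz=2^dd!\operatorname{vol}\Pi .$$

For $f_e$ we have $V=4^d$, $\|z\|_f=\sum|z_i|$ and $\operatorname{vol}\Pi=2^d/d!$, so equality holds.

*Part 2: uniqueness.* Assume $P(f)=2^dd!$. Then $\Pi$ is bounded, so $C$ contains no line, and $F(z)=e^{-\|z\|_f/2}$ for all $z$. Apply Dubuc's theorem to $g_t(x)=\sqrt{f(x)f(x-tz)}$. For each $z$, it provides a vector $p(z)$ such that

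$$\sqrt{f(x)f(x-z)}=F(z)f(x-p(z))\quad\text{a.e.}\tag{2}$$

Comparing supports, we find

$$C\cap(C+z)=C+p(z).\tag{3}$$

Order $\mathbb R^d$ by the closed pointed cone $\{w:C+w\subseteq C\}$. By (3), $p(z)$ is the least upper bound of $0$ and $z$. By Yudin's theorem we may change coordinates so that the order is the coordinatewise one, and then $p(z)=z\vee0$.

For $x,y\in C$, (3) with $z=x-y$ shows that $x\wedge y\in C$. Since $C$ is also an upper set, it would contain a line if some coordinate were unbounded below on it. Being closed, $C$ therefore has a least element. It is thus a translate of $[0,\infty)^d$.

For $z\ge0$, (2) now says that $f(y+z)=F(z)^2f(y)$ for all $y$ in the interior of $C$. So $\log f$ is affine there. Integrability makes all its slopes negative, and $f$ is an affine image of $f_e$. □

PROOF OF THEOREM 4. Take $f$ even. If $C$ is unbounded, it contains a line. Then $\sigma$ is carried by the directions orthogonal to that line, and $S(f)=0$.

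Otherwise, let $\rho(u)=\max_{x\in C}\langle x,u\rangle$, so that $\int\rho^{-d}du=d\operatorname{vol}C^\circ$. Since $f$ is nonincreasing along rays from the origin, integration by parts gives

$$\int\rho\,d\sigma=d+\int\langle x,\nabla f(x)\rangle\,dx\le d .$$

By the Cauchy–Schwarz inequality, $V\le\operatorname{vol}C$, with equality only if $f$ is uniform. Lemma 1 now yields

$$S(f)\le d^{d+1}\operatorname{vol}C\operatorname{vol}C^\circ\le d^{d+1}\omega_d^2 .$$

Equality forces $f$ to be uniform and $C$ to be an ellipsoid. For the unit ball, $V=\omega_d$ and $s\equiv1/\omega_d$, and equality does hold. □

Some examples show how differently $P$ and $S$ rank densities. Let $d\ge2$.

- THE ELLIPSOID AND THE SIMPLEX. For uniform densities on convex bodies, the projection inequalities of Petty (1971) and Zhang (1991) state, in our notation, that
$$\Big(\frac{2\omega_{d-1}}{\omega_d}\Big)^d\le P(f)\le\frac{(2d)^d}{\binom{2d}d}.$$
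Equality holds on the left exactly for ellipsoids, and on the right exactly for simplices. Together with Theorem 4, this gives the reversal announced in the abstract.

- POLYHEDRAL SUPPORTS. If $f$ is log-concave and $C$ is a polyhedron, then $\sigma$ is atomic and $S(f)=0$. Signed kernels that change slowly with $n$ then achieve an error $o(n^{-1/(d+2)})$. In particular, $f_e$ maximizes $P$ and minimizes $S$ among log-concave densities.

- THE PLANE. For the disc, the square, the triangle and $f_e$, the values of $P$ are $16/\pi^2$, $2$, $8/3$ and $8$. With nonnegative kernels, $f_e$ thus asymptotically needs $\pi^2/2$ times as many observations as the disc. The values of $S$ are $8\pi^2$, $0$, $0$ and $0$.

- THE REULEAUX TRIANGLE. At width one, its area is $(\pi-\sqrt3)/2$, and $s\equiv1/(\pi-\sqrt3)$. Hence $S=4\pi^3/(\pi-\sqrt3)\approx88$, which exceeds $8\pi^2\approx79$. Symmetry cannot be dropped from Theorem 4.

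## 5. Proof of Theorem 1.

Write $\epsilon_n=n^{-1/(d+2)}$, $b_h=f*K_h-f$, $v_{nh}=\mathbf E|f_{nh}-\mathbf Ef_{nh}|$, and $D_zf=\langle z,Df\rangle$.

For smooth $f$, we have $f(x-hz)-f(x)=-h\int_0^1\langle z,\nabla f(x-thz)\rangle\,dt$. Integrating over $z$ gives two facts, which extend to $\mathcal D$ by mollification. First,

$$b_h=-h\,L_h*Df,\qquad L(y)=y\int_1^\infty K(ty)\,t^{d-1}dt,\tag{4}$$

where the convolution uses the inner product. The field $L$ is odd, integrable and compactly supported. Second, if $U'$ is an open set containing the closure of $U+h\operatorname{conv}(\operatorname{supp}K)$, then

$$\int_U\Big|f*|K|_h-f\textstyle\int|K|\Big|\ \le\ h\displaystyle\int|K(z)|\,|D_zf|(U')\,dz .\tag{5}$$

LEMMA 3 (THE BIAS). *For $f\in\mathcal D$ and $K\in\mathcal K$, as $h\downarrow0$,*

$$\int|b_h|=h\beta+o(h),\qquad\int\min(|b_h|,h)=o(h).$$

PROOF. Since $\int L=0$, we have $L_h*\nabla f\to0$ in $L_1$. So only the jump part of $Df$ matters in (4).

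For an integrable vector field $M$, let $m_u(t)$ be the integral of $\langle M,u\rangle$ over the hyperplane $\langle y,u\rangle=t$, and put $w_M(u)=\int|m_u|$. We claim that for every finite measure $\mu=g\nu\,\mathcal H|_\Gamma$,

$$\int|M_h*\mu|\to\int_\Gamma|g|\,w_M(\nu)\,d\mathcal H,\qquad\int\min(|M_h*\mu|,1)\to0 .\tag{6}$$

All three integrals are continuous in $M$ for the $L_1$ norm and in $\mu$ for the total variation norm, uniformly in $h$. We may thus take $M$ continuous with compact support. By rectifiability, we may also take $\mu$ to be a finite sum of pieces with disjoint compact supports, each having a continuous $g$ on the graph of a Lipschitz $C^1$ function. For small $h$ the pieces do not interact, so one piece suffices. The second part of (6) is then clear, as $M_h*\mu$ vanishes outside a set of volume $O(h)$.

In suitable orthonormal coordinates, the graph is $\{(y,\chi(y))\}$, and we orient it so that $\nu_d>0$. At $x=(y,\chi(y)+ht)$, the value of $h\,M_h*\mu$ is

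$$\int_{\mathbb R^{d-1}}\Big\langle M\Big(v,\ t+\frac{\chi(y)-\chi(y-hv)}h\Big),\ (-\nabla\chi(y-hv),1)\Big\rangle\,g(y-hv)\,dv .$$

This is bounded, vanishes outside a fixed bounded set of $(y,t)$, and converges to $g(y)\,m_\nu(t\nu_d)$. Since $dx=h\,dt\,dy$ and $d\mathcal H=dy/\nu_d$, the first part of (6) follows.

It remains to identify $w_L$. For $M=L$ and any test function $\phi$,

$$\int\phi\,m_u=\int K(z)\int_0^{\langle z,u\rangle}\phi(t)\,dt\,dz .$$

Thus $m_u=\ell_{K^u}$, and $w_L(u)=W(K^u)$. □

LEMMA 4 (THE VARIATION). *Let $f\in\mathcal D$ and $K\in\mathcal K$. If $h\to0$ and $nh^d\to\infty$, then*

$$\sqrt{nh^d}\,v_{nh}\to\sqrt{2/\pi}\,\alpha\sqrt f$$

*almost everywhere. If also $h=O(\epsilon_n)$, the convergence holds in $L_1$.*

PROOF. At a Lebesgue point $x$, the variable $\sqrt{nh^d}(f_{nh}(x)-\mathbf Ef_{nh}(x))$ has variance tending to $\alpha^2f(x)$. It is a sum of independent centered terms that are uniformly $O(1/\sqrt{nh^d})$. The central limit theorem and uniform integrability give the first claim.

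Since $nh^dv_{nh}^2\le f*(K^2)_h$, the functions $\sqrt{nh^d}\,v_{nh}$ are bounded in $L_2$. They therefore converge in $L_1$ on every ball.

For the tails, put $a=\int|K|$, $c=\|K\|_\infty/(nh^d)$ and $m=f*|K|_h$. Then $v_{nh}\le\min(2m,\sqrt{cm})$. This bound is an increasing 2-Lipschitz function of $m$, so

$$v_{nh}\le\sqrt{caf}+2(m-af)_+ .\tag{7}$$

By (5) and the boundedness of $h\sqrt{nh^d}$, the integral of $\sqrt{nh^d}\,v_{nh}$ over $|x|>r$ is, for small $h$, at most a constant times

$$\int_{|x|>r}\sqrt f+|Df|(\{|x|>r-1\}).$$

This tends to zero as $r\to\infty$. □

PROOF OF THEOREM 1. Pointwise,

$$\max(|b_h|,\ v_{nh}-|b_h|)\le\mathbf E|f_{nh}-f|\le|b_h|+v_{nh}.\tag{8}$$

Suppose that $h/\epsilon_n\to\gamma\in(0,\infty)$. By Lemma 3, the set $\{|b_h|>h\}$ has volume tending to zero and carries all but $o(h)$ of $\int|b_h|$. By Lemma 4, it carries only $o(h)$ of $\int v_{nh}$. Use the first lower bound of (8) on this set, and the second off it. We obtain

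$$\epsilon_n^{-1}\mathbf EJ_{nh}\to\gamma\beta+\alpha\sqrt{2V/\pi}\;\gamma^{-d/2}.\tag{9}$$

The infimum of the right side over $\gamma$ is $R(f,K)^{1/(d+2)}$. This proves the upper bound, and settles the case $\beta=0$.

Let $\beta>0$. It remains to show that if $\mathbf EJ_{nh}=O(\epsilon_n)$, then $h/\epsilon_n$ stays away from $0$ and $\infty$.

The function $h\mapsto\int|b_h|$ is continuous, and its lower limit at infinity is at least one. It has no zero, for otherwise the analytic function $\hat K$ would equal one near the origin, hence everywhere. Thus $h\to0$, and Lemma 3 gives $h=O(\epsilon_n)$.

Suppose that $h/\epsilon_n\to0$ along a subsequence. Fix $\eta>0$ and put $m=\lceil\eta\,\epsilon_n^{-2}h^{-d}\rceil$, so that eventually $m\ge n$. The estimate $f_{mh}$ is the average of the estimates based on subsamples of size $n$. By convexity and (8),

$$\mathbf EJ_{nh}\ge\mathbf EJ_{mh}\ge\tfrac12\int v_{mh}.$$

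Lemma 4 and Fatou's lemma give $\liminf\epsilon_n^{-1}\mathbf EJ_{nh}\ge\alpha\sqrt{V/(2\pi\eta)}$ along the subsequence. For small $\eta$ this is a contradiction. □

## 6. Proof of Theorem 5.

*Part 1: the asymptotic upper bound.* Let $g_n$ be any sequence of log-concave densities. By affine invariance, we may give them mean zero and identity covariance. Such densities have a common bound $e^{b-a|x|}$ with $a>0$ (Kim and Samworth, 2016). Every subsequence thus has a further subsequence converging weakly to a density $f$. This limit is log-concave, and the convergence holds almost everywhere and in $L_1$ (Cule and Samworth, 2010).

We work along such a subsequence. By concavity of $\log g_n$, on compact subsets of the interior of $C$ we have $g_n\to f$ uniformly, and $\nabla g_n\to\nabla f$ boundedly almost everywhere.

Fix $K\in\mathcal K_+$ and $\gamma>0$, let $h=\gamma\epsilon_n$, and sample from $g_n$. The pointwise limit in Lemma 4 persists in the interior of $C$. Off $C$ it holds in measure, since $g_n*(K^2)_h\to\alpha^2f$ in $L_1$. The common exponential bound permits dominated convergence, so

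$$\epsilon_n^{-1}\int v_{nh}\to\alpha\sqrt{2V/\pi}\;\gamma^{-d/2}.$$

For the bias, note that if $g$ is a log-concave density, then

$$O_g(z)=\int\min(g(x),g(x-z))\,dx=1-\tfrac12\int|g(x)-g(x-z)|\,dx$$

is log-concave in $z$. Hence

$$|D_zg|(\mathbb R^d)=\lim_{t\downarrow0}\frac{2(1-O_g(tz))}t=\inf_{t>0}\frac{-2\log O_g(tz)}t .$$

This is an infimum of $L_1$-continuous functionals of $g$. Therefore $\limsup|D_zg_n|(\mathbb R^d)\le|D_zf|(\mathbb R^d)$. Taking $z$ among the coordinate vectors shows also that $|Dg_n|(\mathbb R^d)$ is bounded.

Let $U$ be a bounded open set, and let $G$ be a compact neighborhood of its closure inside the interior of $C$. By (4) and the convergence of the gradients, $\int_G|g_n*K_h-g_n|=o(h)$. Also $|D_zg_n|(U)\to|D_zf|(U)$. So (5) and Fatou's lemma give

$$\limsup\frac1h\int_{G^c}|g_n*K_h-g_n|\le\int K(z)\,|D_zf|(U^c)\,dz .$$

As $U$ increases to the interior of $C$, the right side decreases to $\int K(z)\|z\|_f\,dz=\beta$.

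Thus $\limsup\epsilon_n^{-1}r_n(g_n)$ is at most the right side of (9). Minimizing over $\gamma$ and $K$, and using Theorems 2 and 3, we get $\limsup r_n(g_n)/\tau_n\le1$.

*Part 2: the lower bound.* Let $f=f_e$, $\tau=\tau_n$ and $\|z\|=\sum|z_i|$. Absorb $h$ into $K\in\mathcal K_+$. Write $f_n$ for the estimate and $b=f*K-f$, and let $Z$ have density $K$. Put

$$g(z)=(1-\|z\|/\tau)_+,\qquad q=\mathbf Eg(Z)\in[0,1].$$

Fix a small $\delta>0$, and let $U=[\delta,\infty)^d$ and $G=[\delta,1/\delta]^d$. We show that the error is nearly at least $\tau(1-q)$ off $U$, and nearly at least $\tau q$ on $G$.

Since $\int b=0$ and $K$ is even,

$$\int_{U^c}|b|\ge\int_{C^c}b-\int_{C\setminus U}b=2\int_{C^c}b+\int_Ub=\mathbf E\Lambda(Z),$$

where $\Lambda(z)=\lambda(z)+\frac12(p(z)+p(-z))-p(0)$, with

$$\lambda(z)=2-e^{-\|z_+\|}-e^{-\|z_-\|}\ge1-e^{-\|z\|},\qquad p(z)=\prod_i\min(1,e^{z_i-\delta}).$$

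If $\|z\|\le\delta$, then $p(\pm z)=p(0)e^{\pm\sum z_i}$, so $\Lambda(z)\ge\lambda(z)$. For every $z$ we have $p(z)\ge p(0)e^{-\|z_-\|}$, so $\Lambda(z)\ge\lambda(z)/2$. Once $\tau\le(1-e^{-\delta})/2$, it follows that $\Lambda(z)\ge(1-\tau)\min(\|z\|,\tau)$ for all $z$. Hence

$$\int_{U^c}\mathbf E|f_n-f|\ge(1-\tau)\,\tau\,(1-q).\tag{10}$$

Next let $x\in G$. All error terms below are uniform in $x$ and $K$. Set

$$Y_i=g(x-X_i),\qquad s_n^2=n\operatorname{Var}Y_1,\qquad T=\frac1{s_n}\sum_{i=1}^n(Y_i-\mathbf EY_i).$$

By (1) and the definition of $\tau$,

$$s_n^2\sim nf(x)\int g^2=\frac{2\cdot4^df(x)}{\pi\tau^2}\to\infty .$$

As $0\le Y_i\le1$, both $T$ and $T'=T-Y_1/s_n$ converge in law to a standard normal variable $N$. Note that $T'$ is independent of $X_1$.

Choose an odd function $\theta$ with two bounded derivatives such that $|\theta|\le1$ and

$$m\stackrel{\rm def}=\mathbf E\theta'(N)=\mathbf E\{N\theta(N)\}\ge(1-\delta)\sqrt{2/\pi}.$$

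Then $\mathbf E\theta(T)\to0$, and Taylor's formula gives $\mathbf E\{\theta(T)-\theta(T')\mid X_1\}=(m+o(1))Y_1/s_n$. Therefore

$$\begin{aligned}(1+o(1))\,\mathbf E|f_n(x)-f(x)|&\ge\operatorname{Cov}\big(f_n(x),\theta(T)\big)\\&=\operatorname{Cov}\big(K(x-X_1),\ \theta(T)-\theta(T')\big)\\&=\frac{m+o(1)}{s_n}\int K(z)g(z)f(x-z)\,dz-O(\tau^d/s_n)\\&\ge(1-\delta)\,2^{-d}\sqrt{f(x)}\;\tau q-o(\tau).\end{aligned}$$

In the third line we used $f*K\le1$ and $\mathbf EY_1=O(\tau^d)$. Integrate over $G$ and add (10). Whatever the value of $q$,

$$\liminf\frac{r_n(f_e)}{\tau_n}\ge(1-\delta)\,2^{-d}\int_G\sqrt{f_e}.$$

The right side tends to one as $\delta\downarrow0$.

*Part 3: all $n$ and $d$.* Let $f$ be log-concave, and let $\delta=(2^dd!/n)^{1/(d+2)}$. We may assume $\delta\le1$, since $r_n\le2$. With $F$ as in Section 4, consider the symmetric convex body $B=\{z:F(2z)\ge e^{-\delta}\}$. Let $K$ be uniform on $B$, let $h=1$, and let $Z$ have density $K$.

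The geometric mean of $f(x+z)$ and $f(x-z)$ exceeds neither their arithmetic mean nor $f(x)$. Hence

$$\int|b_1|=2\int(f-f*K)_+\le2\,\mathbf E\int\Big(f(x)-\sqrt{f(x+Z)f(x-Z)}\Big)dx=2\,\mathbf E(1-F(2Z))\le2\delta .$$

Off $B$, log-concavity gives $F(2z)\le e^{-\delta\|z\|_B}$, where $\|\cdot\|_B$ is the norm with unit ball $B$. Thus

$$V=2^d\int F(2z)\,dz\le2^d(1+d!\,\delta^{-d})\operatorname{vol}B\le2n\delta^2\operatorname{vol}B .$$

By (7) and (8),

$$r_n(f)\le2\int|b_1|+\sqrt{\frac V{n\operatorname{vol}B}}\le(4+\sqrt2)\,\delta<6\delta .\qquad\square$$

## 7. References.

C. D. Aliprantis and R. Tourky, *Cones and Duality*, American Mathematical Society, Providence, 2007.

D. Alonso-Gutiérrez, J. Bernués, and B. González Merino, "Zhang's inequality for log-concave functions," arXiv:1810.07507, 2018.

L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

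K. Bertin, S. El Kolei, and N. Klutchnikoff, "Adaptive density estimation on bounded domains," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 55, 2019; arXiv:1810.11107.

E. Bonnetier, E. Bretin, and A. Chambolle, "Consistency result for a non monotone scheme for anisotropic mean curvature flow," *Interfaces and Free Boundaries*, vol. 14, pp. 1–35, 2012.

D. B. H. Cline and J. D. Hart, "Kernel estimation of densities with discontinuities or discontinuous derivatives," *Statistics*, vol. 22, pp. 69–84, 1991.

M. Cule and R. Samworth, "Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density," *Electronic Journal of Statistics*, vol. 4, pp. 254–270, 2010.

L. Devroye, *A Course in Density Estimation*, Birkhäuser, Boston, 1987.

L. Devroye and L. Györfi, *Nonparametric Density Estimation: The L1 View*, John Wiley, New York, 1985.

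L. Devroye and M. P. Wand, "On the effect of density shape on the performance of its kernel estimate," *Statistics*, vol. 24, pp. 215–233, 1993.

S. Dubuc, "Critères de convexité et inégalités intégrales," *Annales de l'Institut Fourier*, vol. 27, pp. 135–165, 1977.

M. Elsey and S. Esedoğlu, "Threshold dynamics for anisotropic surface energies," *Mathematics of Computation*, vol. 87, pp. 1721–1756, 2018.

R. J. Gardner and G. Zhang, "Affine inequalities and radial mean bodies," *American Journal of Mathematics*, vol. 120, pp. 505–528, 1998.

J. Haddad and M. Ludwig, "Affine Hardy–Littlewood–Sobolev inequalities," arXiv:2212.12194, 2022.

L. Holmström and J. Klemelä, "Asymptotic bounds for the expected $L_1$ error of a multivariate kernel density estimator," *Journal of Multivariate Analysis*, vol. 42, pp. 245–266, 1992.

A. K. H. Kim and R. J. Samworth, "Global rates of convergence in log-concave density estimation," *Annals of Statistics*, vol. 44, pp. 2756–2779, 2016.

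E. Lutwak, "Extended affine surface area," *Advances in Mathematics*, vol. 85, pp. 39–68, 1991.

C. M. Petty, "Isoperimetric problems," in *Proceedings of the Conference on Convexity and Combinatorial Geometry*, University of Oklahoma, pp. 26–41, 1971.

A. Prékopa, "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum*, vol. 34, pp. 335–343, 1973.

L. Rotem, "The anisotropic total variation and surface area measures," arXiv:2206.13146, 2022.

R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, second edition, Cambridge University Press, 2014.

E. Spodarev, "Integrated hyperuniform infinitely divisible moving averages: a geometry-driven hierarchy of limit laws," arXiv:2407.06806, 2024.

C. van Eeden, "Mean integrated squared error of kernel estimators when the density and its derivative are not necessarily continuous," *Annals of the Institute of Statistical Mathematics*, vol. 37, pp. 461–472, 1985.

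G. Zhang, "Restricted chord projection and affine inequalities," *Geometriae Dedicata*, vol. 39, pp. 213–222, 1991.
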